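# Uncorrectable Buffers: The Limits of Distribution Correction in Linear Fitted Q-Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-learning can fail to correct its own errors, and methods such as DisCor respond by re-weighting the replay buffer. We ask how much any such method can achieve. We study fitted Q-iteration with exact backups in finite MDPs with $A$ actions, discount $\gamma$, and $d$ linear features that represent $Q^*$ exactly.

We construct a two-action MDP with effective horizon $H/2$ and $\mathrm{poly}(H)$ features. From a suitable random initialization, and with high probability, every re-weighting of an on-policy replay buffer produces the same wrong iterates until the buffer holds $2^H/\mathrm{poly}(H)$ transitions. The training error is zero throughout.

We then determine how far this bound can be raised. Let an oracle that knows the MDP choose both the buffer and the weights. For fixed $A$ and $\gamma$, the worst-case size of the smallest buffer that permits convergence from every initialization is $d^{\max\{1,\,q/2\}+o(1)}$, where $q=\log A/\log(1/\gamma)$.

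## 1 Introduction

Approximate dynamic programming trains a value function on targets computed from its own earlier estimates. Kumar, Gupta and Levine [1] argued that this deprives it of *corrective feedback*: visiting a state with a wrong value need not repair that value, because the error may originate elsewhere. They stated an $\Omega(\gamma^{-H})$ iteration lower bound for on-policy and replay distributions on trees of depth $H$. They also proposed a re-weighting rule, DisCor, and argued that it solves those trees in $\mathrm{poly}(H)$ iterations.

Their paper closes by noting that re-weighting can only use transitions that have been collected. It is not obvious that this is a serious restriction. A buffer of $d$ transitions already determines a linear Q-function, and the weights on a somewhat larger buffer offer a great deal of control over the fit.

We show that the restriction is severe, and we determine its worst-case exponent. All results concern exact backups and linear classes that contain $Q^*$.

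Our first contribution is a lower bound for all re-weighting rules, including those that know $Q^*$, the features and the MDP. Our instance has $A^H$ spurious solutions. Each satisfies the Bellman equation except on its own small set of transitions, and each attracts nearby iterates when that set is missing from the buffer. From a suitable random initialization, on-policy collection needs about $A^H/H$ samples to find a relevant set. For $\epsilon$-greedy or Boltzmann collection, a variant of the MDP gives the same bound from $Q_0=0$. If every transition is available, we bound the importance weights instead: under $\epsilon$-greedy collection and a feature coverage condition, escape requires exponentially large variance.

Our second contribution is a matching upper bound. Every instance has a buffer of size $d^{\max\{1,q/2\}+o(1)}$ on which oracle weights give geometric convergence from every initialization. For fixed $A$ and $\gamma$, nearly linear buffers therefore suffice in the worst case exactly when $A\gamma^2\le1$. With two actions and $\gamma$ near one, the exponent is about $\ln 2/(2(1-\gamma))$.

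## 2 Preliminaries

We consider finite MDPs with $A\ge2$ actions, transition kernel $P$, reward $r$ and discount $\gamma\in(0,1)$. We write $d^\pi$ for the normalized discounted distribution of state-action pairs under $\pi$, and $\|\cdot\|$ for the supremum norm. The Bellman operator is
$$(\mathcal BQ)(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}\max_{a'}Q(s',a').$$

Let $\mathcal Q$ be a linear class containing $Q^*$. A set of pairs is *spanning* if no nonzero member of $\mathcal Q$ vanishes on it. As in [1], we analyze
$$Q_{k+1}=\Pi_{p_k}\mathcal BQ_k,\qquad \Pi_p Y=\arg\min_{Q\in\mathcal Q}\mathbb E_p[(Q-Y)^2].\tag{1}$$

A *buffer* is a set of pairs at which the exact backup is available. A *re-weighting* is any sequence of distributions $p_k$ whose supports are spanning subsets of the current buffer. The spanning condition makes (1) well defined. We place no restriction on how $p_k$ is chosen.

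**Sampled replay.** The buffer begins with a spanning warm-up set, which may depend on the MDP and features but not on $Q_0$. Iteration $k$ adds a prescribed number of pairs, each distributed as $d^{\pi_k}$. Here $\pi_k(\cdot|s)$ is any prescribed function of $k$, $s$ and $Q_k(s,\cdot)$, which includes $\epsilon$-greedy and Boltzmann policies. Let $N_k$ be the number of pairs collected through iteration $k$, including the warm-up.

**Definition 2.1.** A buffer is *correctable* if, for every $Q_0\in\mathcal Q$, some re-weighting of it gives $Q_k\to Q^*$. Let $N^*(d,A,\gamma)$ be the least $N$ such that every instance with $\dim\mathcal Q\le d$ has a correctable buffer of size at most $N$.

## 3 Absence of Corrective Feedback Under Every Re-weighting

We first describe the instance informally and then state the lower bounds. The construction is in Appendix A and the proofs are in Appendix B.

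### 3.1 A Didactic Example

An agent descends a tree and so spells a word of $H$ letters. It is then offered a ticket at a random price, buys or declines, and starts again. A ticket pays nothing. It only makes the next offer slightly more likely to be cheap. The optimal policy never buys.

For each word $m$, the class contains a function $Q^m$ that assigns a large value to spelling $m$, and a slightly larger value to doing so while holding a ticket. Under $Q^m$, cheap tickets are worth buying. Every other leaf then has a small positive value, because it may lead to a cheap offer. We arrange that these small values are exactly consistent with the Bellman equation, and that extrapolating from them reproduces the large value at $m$. Only a leaf that spells $m$ contradicts $Q^m$.

One might expect the greedy policy to go straight to such a leaf. However, a backup moves information up by only one level. Different levels can therefore hold beliefs about different words indefinitely. The greedy policy takes one letter from each word and, with high probability, spells none of them.

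The example also explains the exponent. With $d$ features, we can make any one leaf stand out from the rest by a factor of about $\sqrt d$. This compensates for discounting when $\gamma^{-H}\approx\sqrt d$, and the number of words is then $A^H\approx d^{q/2}$.

### 3.2 Theoretical Analysis

Fix integers $H\ge2$ and $\ell\ge3$, and assume $\gamma^H\le1/(2A)$. Put
$$K=\big\lceil1536H^2\gamma^{-(H+1)/(\ell-2)}\big\rceil,\quad n=6HAK^2,\quad d_0=(n+1)HA,\quad d=d_0^{\,\ell+4}.\tag{2}$$
Appendix A constructs:

- an MDP with $A$ actions and rewards in $[-1,0]$;
- a linear class $\mathcal Q\ni Q^*$ of dimension less than $d$;
- an initialization law $\mathcal I$ that has a density on $\mathcal Q$ and is supported on $\{\|Q\|\le2\}$.

Call $Q$ *trapped* if $\|Q-Q^*\|\ge1$, if $Q\ge Q^*+1/d$ at every pair, and if its greedy policy is not optimal. The value error $\mathbb E_{d^{\pi_k}}|Q_k-Q^*|$ of [1] is at least $1/d$ at a trapped iterate.

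**Theorem 3.1 (Lower bound for all re-weightings).** *Run sampled replay on this instance from $Q_0\sim\mathcal I$. For each $k$, with probability at least $1-(H+1)N_kA^{-H}$, the following hold for all re-weightings simultaneously:*

1. *The iterates $Q_1,\dots,Q_{k+1}$ do not depend on the weights.*
2. *Each fits its targets exactly on the whole buffer available at its iteration.*
3. *Each is trapped.*

**Proof (Sketch).** Near the spurious solutions, $\mathcal BQ_k$ agrees with a member of $\mathcal Q$ except at leaves that spell one of $H+1$ random words. If the buffer misses those leaves, every weighted regression returns that member. Each behavior policy depends on each word at only one level, so it rarely spells any of them. ∎

The random words can be moved from the initialization into the MDP.

**Corollary 3.2 (Zero initialization).** *Suppose that adding a constant to $Q_k(s,\cdot)$ leaves $\pi_k(\cdot|s)$ unchanged. There is a random modification of the instance, with the same transitions, rewards in $[-3,3]$, and a linear class of dimension at most $d$ containing its optimal Q-function, for which Theorem 3.1 holds from $Q_0=0$. The warm-up set and collection rule are fixed before the modification is drawn.*

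The analysis in [1] also considers an exact setting, in which the buffer is a distribution that may reach every transition. Its authors keep the training distribution near the buffer to control the variance of the importance weights. To treat this setting, define the *feature coverage* of $p$ as
$$\lambda(p)=\min_{0\ne Q\in\mathcal Q}\mathbb E_p[Q^2]/\|Q\|^2 .$$
For example, $\lambda(p)\ge1/(2d)$ if half of the mass of $p$ follows a G-optimal design [20].

**Theorem 3.3 (Lower bound on the importance weights).** *Let $\pi_k$ be $\epsilon$-greedy for $Q_k$, with fixed $\epsilon$ and fixed tie-breaking. Let $\mu_k$ be any mixture of $d^{\pi_0},\dots,d^{\pi_k}$ and a fixed distribution $\mu_{\rm init}$, and let $p_k=w_k\mu_k$. Fix $M\ge1$ and $\lambda>0$. With probability at least $1-d^5M\lambda^{-2}A^{-H}$ over $Q_0\sim\mathcal I$, every run that satisfies*
$$\mathbb E_{\mu_k}[w_k^2]\le M\quad\text{and}\quad\lambda(p_k)\ge\lambda\quad\text{for all }k$$
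*is trapped at every iteration.*

### 3.3 Consequences for Distribution Correction

Take $A=2$, $\ell=3$ and $\gamma=1-2/H$, with $H\ge4$. Then $d=O(H^{42})$, a degree that we have not optimized. In this regime $\gamma^{-H}$ is bounded by a constant, while our bounds are exponential.

1. **Oracle weights are slow.** With polynomially many samples in the warm-up and in each iteration, all re-weightings remain trapped for $2^H/\mathrm{poly}(H)$ iterations, with probability $0.99$. This includes DisCor, its oracle version, and exact minimization of the value error over distributions on the buffer.
2. **The failure is invisible in the training error.** The residuals $|Q_{k+1}-\mathcal BQ_k|$, from which DisCor builds its error model, vanish on the buffer during this period.
3. **Access to all transitions moves the cost into the weights.** In the setting of Theorem 3.3 with $\lambda\ge1/\mathrm{poly}(H)$, second moments up to $2^H/\mathrm{poly}(H)$ leave the run trapped forever, with probability $0.99$.

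## 4 Optimal Buffers for Corrective Feedback

We now show that the exponent of the lower bound cannot be increased. Recall that $q=\log A/\log(1/\gamma)$.

**Theorem 4.1.** *Let $\beta\ge2$ and $\beta>q$. Every instance with $\dim\mathcal Q\le d$ has a correctable buffer of size at most $C\,d^{\beta/2}\log^5(2d)$, where $C$ depends only on $A,\gamma,\beta$. It also has one of size at most $2d^{q+2}$. On either buffer, weights that use knowledge of $Q^*$ give geometric convergence from every $Q_0\in\mathcal Q$.*

**Proof (Sketch).** Under a suitable occupancy of the uniform policy, a backup multiplies the $\beta$-th moment of the error by at most about $A\gamma^\beta<1$. Sparsification preserves this inequality on a small set of pairs. We then choose least-squares weights for which the projection does not increase that moment. The full proof is in Appendix C. ∎

### 4.1 Combining the Bounds

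**Theorem 4.2 (Size of the smallest correctable buffer).** *For fixed $A\ge2$ and $\gamma\in(0,1)$, as $d\to\infty$,*
$$N^*(d,A,\gamma)=d^{\max\{1,\,q/2\}+o(1)}.$$
*Moreover, there is an absolute constant $C_0$ such that, whenever $\gamma\ge1/2$ and $d\ge(A/(1-\gamma))^{C_0}$,*
$$d^{q/200}\le N^*(d,A,\gamma)\le2d^{q+2}.$$

The proof is in Appendix C. The buffer in Theorem 4.1 does not depend on $Q_0$, so it is an admissible warm-up set. For $q>2$, Theorem 3.1 thus applies up to $d^{q/2-o(1)}$ samples, and no instance can raise this exponent for all warm-up sets.

## 5 Related Work

Prioritized replay [2], DisCor [1] and later rules [3, 4] choose weights from errors or occupancy estimates. Liu et al. [3] give a small example in which the priorities of [1, 2] slow learning. Kolter [5] selects distributions that stabilize policy evaluation. Van der Laan and Kallus [6] prove that occupancy-weighted soft fitted Q-iteration converges under realizability and regularity conditions, globally when the temperature is annealed. Their weights require the data distribution to dominate the relevant occupancies. We instead ask how much data any weights require. Panahi et al. [9] study a practical counterpart, in which compressed buffers leave bootstrap targets unanchored.

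Multiple fixed points are known for particular on-policy schemes [7], even under realizability [8]. Our spurious solutions are attracting under all weightings at once, and exponentially many transitions are needed to exclude them.

The closest lower bounds are information-theoretic. Wang, Foster and Kakade [10] treat a fixed data distribution. Zanette [11] treats the best distribution chosen before the instance is known, by hiding the decisive information in a small region of feature space. Weisz et al. [12, 13] treat adaptive planners. The control constructions in [11–13] use action sets that are infinite or grow with the problem. Theorems 3.1 and 4.2 apply with two actions and a single MDP that is known to the designer of the buffer.

Our construction borrows from these works. Repeated guessing of a hidden word, with values in product form, comes from [12, 13]. Nearly orthogonal features appear in [12, 15], and scaling values through transition probabilities appears in [14]. What we add is a low-rank score that supports exact letter-by-letter maximization, the priced offers, and the analysis of attraction and on-policy collection. The upper bound combines $L_p$ error propagation in the style of Munos [16], the sparsification theorem of [17], and the classical representation of $\ell_p$ fits as weighted least squares [18].

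## 6 Discussion and Open Problems

Re-weighting can supply corrective feedback only when the buffer contains transitions that contradict the current errors. For realizable linear classes with exact backups, we have determined the worst-case exponent of the number of transitions this requires.

The results have limitations. The upper bound uses an oracle, Theorem 3.3 assumes feature coverage, and we do not treat sampled targets or neural networks. It would be useful to know whether weights computed from the buffer alone can attain the exponent in Theorem 4.2.

The example also suggests a form of exploration. Acting greedily for $Q_{k-t}$ at level $t$ reaches a missing leaf in one descent, because it retraces the path along which the error traveled. Whether this idea gives guarantees beyond our instance remains open.

# Appendices

## A Detailed Construction of the Instance (Section 3)

With the parameters in (2), put
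$$\eta=1/K,\qquad\sigma=\eta/4,\qquad\rho=4H\eta\le\tfrac14,\qquad\bar\kappa=\frac{2}{\gamma^{H+1}\sigma}.$$
Since $8\ell(\ell+1)\le96^{\ell-2}$ and $(4H)^{\ell-1}\le(16H^2)^{\ell-2}$, we have $\gamma^{H+1}K^{\ell-2}\ge8\ell(\ell+1)(4H)^{\ell-1}$. Equivalently,
$$\bar\kappa\,\ell(\ell+1)\rho^{\ell-1}\le1.\tag{3}$$
We will also use the crude bounds
$$\bar\kappa\le K^{\ell},\qquad\gamma^{H+1}\sigma\ge\eta^\ell,\qquad d\ge(24K^2)^\ell n^4,\qquad\frac1{1-\gamma}\le H.\tag{4}$$
The first two follow from (3), and the third from $d_0\ge n\ge24K^2$. The last follows from $\gamma^H\le1/4\le(1-1/H)^H$.

**Step 1: A low-rank score.** Let $\Omega=[A]^H$. Draw independent uniform signs $\xi_{z,t,a}$ for $z\in[n]$, $t\in[H]$ and $a\in[A]$. For words $u,u'$ of equal length at most $H$, put
$$\psi_z(u)=\prod_{t\le|u|}\xi_{z,t,u_t},\qquad G(u,u')=\frac1n\sum_{z=1}^n\psi_z(u)\psi_z(u').$$
Then $G(u,u)=1$. For $u\ne u'$, Hoeffding's inequality gives $\Pr(|G(u,u')|>\eta)\le2e^{-3HA}$. There are at most $A^{2H}$ unordered pairs, so we can fix signs for which $|G(u,u')|\le\eta$ whenever $u\ne u'$.

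For $i,m\in\Omega$, define
$$f(i,m)=1-\frac1{1+\rho}\sum_{t=1}^H\mathbf 1[i_t\ne m_t]\big(G(i_{<t},m_{<t})+2\eta\big).$$
Set $\psi_0=1$. Let $\mathcal F$ consist of the at most $d_0$ functions $i\mapsto\psi_z(i_{<t})\mathbf 1[i_t=a]$, for $0\le z\le n$, $t\in[H]$ and $a\in[A]$. Their span $\mathcal V$ contains the constants.

**Lemma A.1.** *Let $g=1/(n(1+\rho))$.*

1. *$f(m,m)=1$. If $i\ne m$, then $f(i,m)$ is a multiple of $g$ in $[\eta,\rho]$.*
2. *If $|u|=t<H$ and $a\ne m_{t+1}$, then $f(u\,a\,m_{>t+1},m)\le f(u\,m_{>t},m)-\eta/2$.*
3. *$f(j,i)$ is a linear combination of products $\varphi(j)\varphi'(i)$ with $\varphi,\varphi'\in\mathcal F$.*

**Proof.** The first mismatch contributes $1+2\eta$ to the sum, and each later mismatch contributes between $\eta$ and $3\eta$. Hence $(1+\rho)f(i,m)\in[(H+1)\eta,\rho]$ for $i\ne m$. This number is a multiple of $1/n$, because $K$ divides $n$. This proves part 1.

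In part 2, the first sum contains the terms of the second and one additional term, which is at least $\eta$. For part 3, expand $G$ and write $\mathbf 1[j_t\ne i_t]=\sum_{a\ne a'}\mathbf 1[j_t=a]\mathbf 1[i_t=a']$. ∎

**Step 2: Prices.** Let
$$h(x)=(\ell+1)x^\ell-\ell x^{\ell+1},\qquad h'(x)=\ell(\ell+1)x^{\ell-1}(1-x).$$
On $[0,1]$, $h$ is increasing and $x^\ell\le h(x)\le1$. On $[0,1/2]$, we have $h\le1/2$ and $h''(x)\ge x^{\ell-2}$. Finally, $h(1)=1$ and $h'(1)=0$. The last property will make the spurious solutions attracting.

For each cell $I\subseteq[0,\rho]$ of the grid $g\mathbb Z$, set
$$\omega_I=\int_Ih''(y)\,dy,\qquad\tau_I=\frac1{\omega_I}\int_Iy\,h''(y)\,dy.$$
Each $\tau_I$ is interior to its cell. For every grid point $x\in[0,\rho]$, integration gives
$$\sum_{\tau_I<x}\omega_I=h'(x),\qquad\sum_{\tau_I<x}\omega_I\tau_I=xh'(x)-h(x).\tag{5}$$
By (3), $\sum_I\omega_I\le1/\bar\kappa\le1$. The *prices* are the numbers $\tau_I$ together with $3$. The smallest price satisfies $0<\tau_{\min}<g\le\eta/2$.

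Every value $x$ of $f$ and every price $\tau$ satisfy
$$|x-\tau|\ge(\eta/2)^\ell g^2/2.\tag{6}$$
This is clear if $x=1$, if $\tau=3$, or if the cell of $\tau$ is not adjacent to $x$. An adjacent cell $I$ lies in $[\eta/2,1/2]$. There, (6) follows from $|x-\tau_I|=\omega_I^{-1}\int_I|x-y|h''(y)\,dy$.

**Step 3: The MDP.** Pairs lie in layers $0,1,\dots,H$, which are visited cyclically. Trajectories start at a fixed offer state.

- At an *offer state* $(j,\tau)$, where $j\in\Omega$ and $\tau$ is a price, action 1 buys ($b=1$) and every other action declines ($b=0$). We write the pair as $(j,\tau,b)$. It lies in layer 0, has reward $-b\gamma^H\sigma\tau$, and leads to the tree state $(j,b,\emptyset)$.
- At a *tree state* $(j,b,u)$ with $|u|<H$, action $a$ has reward zero. We write the pair as $(j,b,ua)$, in layer $|ua|$. If $|ua|<H$, it leads to the tree state $(j,b,ua)$.
- A pair $(j,b,i)$ in layer $H$ is a *leaf*. It leads to $(i,\tau_I)$ with probability $\kappa(j,b,i)\,\omega_I$, and otherwise to $(i,3)$, where
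$$\kappa(j,b,i)=\frac{1+b\sigma f(j,i)}{\gamma^{H+1}\sigma}\le\bar\kappa.$$

These probabilities are valid by Step 2. Rewards are nonpositive and every state has an action of reward zero, so $Q^*=r$.

**Step 4: The features.** Let $\mathcal U$ be the span of products of $\ell+2$ members of $\mathcal F$. Since $1\in\mathcal V$, it contains every product of at most $\ell+2$ members of $\mathcal V$. The class $\mathcal Q$ is the direct sum of the following spaces, one on each layer.

- $\mathcal Q_H$ is spanned by $U(i)$ and $b\varphi(j)U(i)$, for $U\in\mathcal U$ and $\varphi\in\mathcal F$.
- For $1\le t<H$, $\mathcal Q_t$ is spanned by the functions $(j,b,u)\mapsto Q(j,b,uu')$, for $Q\in\mathcal Q_H$ and $u'\in[A]^{H-t}$.
- $\mathcal Q_0$ consists of the functions $\alpha+b(v(j)+\theta\tau)$, for $\alpha,\theta\in\mathbb R$ and $v\in\mathcal V$.

Every generator of $\mathcal U$ is a product of functions of single letters. Its restrictions to different suffixes $u'$ are therefore multiples of one function. Thus $\dim\mathcal Q\le(H+1)(d_0+1)d_0^{\ell+2}<d$. Also $Q^*=r\in\mathcal Q$.

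For $E\in\mathcal Q$, let $\alpha,v,\theta$ be its layer-0 coefficients, and write $\theta(E)$ for the last. Taking $b=0$ gives $|\alpha|\le\|E\|$. Comparing the prices $\tau_{\min}$ and $3$ at $b=1$ gives $|\theta(E)|\le\|E\|$.

**Step 5: Spurious solutions.** Put $c=\gamma^{H+1}/(1-\gamma^{H+1})\le1/3$. For $m\in\Omega$, define
$$\begin{aligned}
Q^m(j,b,i)&=c+\big(1+b\sigma f(j,i)\big)\,h(f(i,m))&&\text{on layer }H,\\
Q^m(j,b,u)&=\gamma^{H-t}\,Q^m(j,b,u\,m_{>t})&&\text{on layer }1\le t<H,\\
Q^m(j,\tau,b)&=\gamma^H\big[c+1+b\sigma(f(j,m)-\tau)\big]&&\text{on layer }0.
\end{aligned}$$
Lemma A.1 gives $Q^m\in\mathcal Q$ and $\|Q^m\|\le3/2$. Let $W_m$ be the set of leaves $(j,b,m)$. By (4), $\gamma^Hc\ge\eta^{2\ell}\ge2/d$, so
$$Q^m-Q^*\ge2/d\ \text{ everywhere},\qquad Q^m-Q^*\ge1+2/d\ \text{ on }W_m.\tag{7}$$
Let $\pi^m$ be the policy that appends $m_{t+1}$ to any prefix of length $t$, and buys at $(j,\tau)$ exactly when $\tau<f(j,m)$.

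**Lemma A.2.** *The policy $\pi^m$ is greedy for $Q^m$ with margin at least $1/d$, counting the declining actions as one action.*

**Proof.** At an offer state, (4) and (6) give a margin of
$$\gamma^H\sigma|f(j,m)-\tau|\ge(2K^2)^{-\ell}/(8n^2)\ge1/d.$$

At a tree state with $|u|=t$, let $x=f(u\,m_{>t},m)$ and $x'=f(u\,a\,m_{>t+1},m)$, where $a\ne m_{t+1}$. We claim that $h(x')\le(1-\eta/2)h(x)$. If $x=1$, this follows from $h(x')\le1/2$. Otherwise it follows from $x'\le(1-\eta/2)x$, convexity on $[0,\rho]$, and $h(0)=0$.

The factor $1+b\sigma f$ lies in $[1,1+\sigma]$, and $(1+\sigma)(1-\eta/2)\le1-\sigma$. The margin is therefore at least $\gamma^H\sigma h(x)\ge\eta^{2\ell}\ge1/d$. ∎

Define a linear map $T^m$ on $\mathcal Q$ as follows, where $x=f(i,m)$:
$$\begin{aligned}
(T^mE)(j,\tau,b)&=E(j,b,m_1)&&\text{on layer }0,\\
(T^mE)(j,b,u)&=E(j,b,u\,m_{t+1})&&\text{on layer }1\le t<H,\\
(T^mE)(j,b,i)&=\alpha+\kappa(j,b,i)\big[v(i)h'(x)+\theta\,(xh'(x)-h(x))\big]&&\text{on layer }H.
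\end{aligned}$$

**Lemma A.3.** *For every $E\in\mathcal Q$:*

1. *$T^mE\in\mathcal Q$ and $\theta(T^mE)=0$.*
2. *Outside $W_m$, $T^mE$ is the expected value of $E$ at the next pair under $\pi^m$.*
3. *$\|T^mE\|\le\|E\|+\bar\kappa|\theta(E)|$.*

*In addition, $Q^m=r+\gamma T^mQ^m$ at every pair.*

**Proof.** On layer $H$, the bracket is a polynomial of degree at most $\ell+1$ in members of $\mathcal V$. Multiplying by $\kappa$ gives a member of $\mathcal Q_H$, by Lemma A.1(3). On the other layers, membership follows from the definition of $\mathcal Q_t$, and the output on layer 0 does not involve $\tau$. This proves part 1.

Part 2 is immediate on layers below $H$. At a leaf with $i\ne m$, the expectation is $\alpha+\kappa\sum_{\tau_I<x}\omega_I(v(i)+\theta\tau_I)$, and (5) gives the stated formula.

Outside $W_m$, part 3 follows from part 2. On $W_m$ we have $x=1$, so $h'(1)=0$ gives $T^mE=\alpha-\kappa\theta$.

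The final identity is immediate on layers below $H$. For $E=Q^m$, the coefficients are $\alpha=\gamma^H(c+1)$, $v=\gamma^H\sigma f(\cdot,m)$ and $\theta=-\gamma^H\sigma$. The bracket then equals $\gamma^H\sigma h(x)$. Since $\gamma^{H+1}(c+1)=c$, the identity also holds on layer $H$. ∎

**Step 6: A different word on each layer.** Take words $m^0,\dots,m^H$, with superscripts read modulo $H+1$, and let $W$ be the union of their sets $W_m$. On layer $t$, define
$$\bar Q_k=Q^{m^{t+k}},\qquad T_kE=T^{m^{t+k+1}}E.$$
Since $\mathcal Q$ is a direct sum over layers, both functions lie in $\mathcal Q$, and parts 1 and 3 of Lemma A.3 hold for $T_k$.

**Lemma A.4.**

1. *If $E\in\mathcal Q$ and $\|E\|<1/(2d)$, then $\bar Q_k+E$ is trapped, has the same greedy actions as $\bar Q_k$, and satisfies*
$$\mathcal B(\bar Q_k+E)=\bar Q_{k+1}+\gamma T_kE\quad\text{outside }W.$$
2. *Suppose that $E_{k+1}=\gamma T_kE_k+\zeta_k$, where $E_0$ and all $\zeta_k$ lie in $\mathcal Q$ and have norm at most $d^{-2}$. Then $\|E_k\|<1/(2d)$ for all $k$. If all $\zeta_k=0$, then $\|E_{k+1}\|\le\gamma\|E_k\|$ for $k\ge1$.*

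**Proof.** The greedy actions are unchanged by Lemma A.2, since the declining actions are tied for every member of $\mathcal Q$. The backup on layer $t$ reads only the next layer, whose word is $m^{t+k+1}$. Lemma A.3 now gives the identity. The function is trapped by (7), and because its greedy policy buys at the positive price $\tau_{\min}$.

For part 2, $\theta(E_{k+1})=\theta(\zeta_k)$, so $|\theta(E_k)|\le d^{-2}$ for all $k$. Hence $\|E_{k+1}\|\le\gamma\|E_k\|+(\bar\kappa+1)d^{-2}$. By (4),
$$\|E_k\|\le H(\bar\kappa+1)d^{-2}<1/(2d).$$
If all $\zeta_k=0$, then $\theta(E_k)=0$ for $k\ge1$, and Lemma A.3(3) gives the contraction. ∎

Finally, $\mathcal I$ is the law of $\bar Q_0+E_0$. The words are independent and uniform in $\Omega$, and $E_0$ is independently uniform in $\{E\in\mathcal Q:\|E\|\le d^{-2}\}$.

## B Proofs for Section 3

**Lemma B.1.** *Let the words be independent and uniform. A fixed pair belongs to $W$ with probability at most $(H+1)A^{-H}$. Suppose that, for some $k$, the probabilities with which a Markov policy $\pi$ selects pairs in layer $t$ depend only on $m^{t+k}$ and on randomness independent of the words. Then $\mathbb E\,d^\pi(W)\le(H+1)A^{-H}$.*

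**Proof.** The first claim is a union bound. For the second, fix one of the words and call it $m$. Let $\pi'$ agree with $\pi$, except that it acts uniformly on the layer governed by this word. Then $\pi'$ is independent of $m$.

The $R$-th leaf occurs at time $R(H+1)-1\ge RH$, when exactly $R$ choices have been made on each layer. Any trajectory up to that leaf is at most $A^R$ times as likely under $\pi$ as under $\pi'$. Under $\pi'$, that leaf spells $m$ with probability $A^{-H}$, on average over $m$. Since $A\gamma^H\le1/2$,
$$\mathbb E\,d^\pi(W_m)\le\sum_{R\ge1}\gamma^{RH}A^{R-H}\le A^{-H}.$$
Summing over the words proves the claim. ∎

**Proof of Theorem 3.1.** Define a reference run by $Q_k^\circ=\bar Q_k+E_k$ and $E_{k+1}=\gamma T_kE_k$, and let it collect data by the prescribed rule. This run involves no weights. By induction, layer $t$ of $Q_k^\circ$ depends only on $m^{t+k}$ and $E_0$. Lemma B.1 therefore shows that its first $N_k$ pairs avoid $W$ with probability at least $1-(H+1)N_kA^{-H}$.

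Work on this event, and generate the data of every actual run with the same random numbers. Suppose that an actual run agrees with the reference run through $Q_{k'}$, where $k'\le k$. It then has the same buffer at iteration $k'$. By Lemma A.4, its targets agree on that buffer with $Q^\circ_{k'+1}\in\mathcal Q$. Every distribution with spanning support has this function as its unique least-squares fit. Induction proves the first two claims, and Lemma A.4 gives the third. ∎

**Proof of Corollary 3.2.** We use the equivalence between shaping and initialization [19]. Put $\Psi(s)=\max_a\bar Q_0(s,a)\in[0,3/2]$. Replace the reward by $r'=r+\gamma P\Psi-\Psi$, and add $\Psi$ as a feature. The new Bellman operator satisfies
$$\mathcal B'(Q-\Psi)=\mathcal BQ-\Psi,\qquad\mathcal B'0=\mathcal B\bar Q_0-\Psi.$$
Its fixed point $Q^*-\Psi$ lies in the enlarged class.

Repeat the preceding proof with the reference iterates $0,\ \bar Q_1-\Psi,\ \bar Q_2-\Psi,\dots$. The first behavior policy is independent of the words. By the invariance assumption, the later policies are those obtained from $\bar Q_k$. Lemma B.1 therefore applies. For $k\ge1$, the errors are again $\bar Q_k-Q^*$, and the greedy and optimal actions are unchanged.

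A spanning warm-up set can be fixed before the words are drawn. Take a spanning set for $\mathcal Q$ and add $(j,\tau_{\min},0)$ and $(j,3,0)$ for one $j$. Every member of $\mathcal Q$ takes equal values at these two pairs, whereas $\Psi$ does not. ∎

**Proof of Theorem 3.3.** Let $\bar\pi_k$ be the $\epsilon$-greedy policy of $\bar Q_k$. These policies have period $H+1$. Put
$$S=\mu_{\rm init}(W)+\sum_{k=0}^Hd^{\bar\pi_k}(W).$$
Lemma B.1 gives $\mathbb ES\le(H+2)^2A^{-H}$. Since $16(H+2)^2\le d$, Markov's inequality shows that $S\le\lambda^2/(16Md^4)$ with the stated probability. Work on this event.

We prove by induction that $E_k=Q_k-\bar Q_k$ obeys the recursion in Lemma A.4(2). Suppose that it does so up to $E_k$. All policies so far then equal their counterparts $\bar\pi$, and so $\mu_k(W)\le S$. By Cauchy–Schwarz,
$$p_k(W)\le\sqrt{MS}\le\lambda/(4d^2).$$

Let $Y=\bar Q_{k+1}+\gamma T_kE_k\in\mathcal Q$ and $Z=\mathcal BQ_k-Y$. By Lemma A.4, $Z$ vanishes outside $W$, and both $\|Q_k\|$ and $\|Y\|$ are at most $2$. Leaves have reward zero, so $\|Z\|\le4$. Now $Q_{k+1}=Y+\zeta_k$ with $\zeta_k=\Pi_{p_k}Z$, and
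$$\lambda\|\zeta_k\|^2\le\mathbb E_{p_k}[\zeta_k^2]=\mathbb E_{p_k}[\zeta_kZ]\le4\|\zeta_k\|\,p_k(W).$$
Thus $\|\zeta_k\|\le d^{-2}$, which completes the induction. Every iterate is trapped by Lemma A.4. ∎

## C Proofs for Section 4

We use the following special case of [17, Theorem 1.3]. Its smoothness hypothesis holds because $\ell_\beta$ is 2-uniformly smooth for $\beta\ge2$.

**Theorem C.1 ([17]).** *Let $\beta\ge2$ and $\delta\in(0,1)$, and let $L_x$ be finitely many matrices with $D\ge2$ columns. There are weights $c_x\ge0$, of which at most $C(\beta,\delta)D^{\beta/2}\log^5D$ are nonzero, such that for all $e\in\mathbb R^D$,*
$$\Big|\sum_x(c_x-1)\|L_xe\|_\beta^\beta\Big|\le\delta\sum_x\|L_xe\|_\beta^\beta.$$

### C.1 Proof of Theorem 4.1

Since $A\gamma^\beta<1$, we can choose $\delta\in(0,1)$ such that
$$\chi:=\big[A\gamma^\beta(1+\delta)^2/(1-\delta)\big]^{1/\beta}<1.$$

**Step 1: A moment inequality.** Let $\nu$ be the occupancy of the uniform policy from a uniform initial state, with discount $1/(1+\delta)$. It has full support. Its flow equation gives, for all $s'$ and $a'$,
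$$\sum_x\nu(x)P(s'|x)\le(1+\delta)A\,\nu(s',a'),$$
where $x$ ranges over pairs. Put $\Lambda_x(e)=\sum_{s'}P(s'|x)\sum_{a'}|e(s',a')|^\beta$. The flow inequality and Jensen's inequality give, respectively,
$$\sum_x\nu(x)\Lambda_x(e)\le(1+\delta)A\sum_x\nu(x)|e(x)|^\beta,\qquad|(\mathcal BQ-Q^*)(x)|^\beta\le\gamma^\beta\Lambda_x(Q-Q^*).\tag{8}$$

**Step 2: Choosing the buffer.** On $\mathcal Q\times\mathcal Q$, each function $(e,e')\mapsto\nu(x)\big(|e(x)|^\beta+\Lambda_x(e')\big)$ is the $\beta$-th power of the $\ell_\beta$ norm of a linear map. Apply Theorem C.1 with $D=2d$, and set $\tilde\nu(x)=c_x\nu(x)$. Setting one argument at a time to zero gives, for all $e\in\mathcal Q$,
$$\sum_x\tilde\nu(x)|e(x)|^\beta\ge(1-\delta)\sum_x\nu(x)|e(x)|^\beta,\qquad\sum_x\tilde\nu(x)\Lambda_x(e)\le(1+\delta)\sum_x\nu(x)\Lambda_x(e).\tag{9}$$
The buffer is the support of $\tilde\nu$. It has the first size claimed, and it is spanning by (9).

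For the second size bound, take $\beta$ to be the even integer in $(q,q+2]$. Both $|e(x)|^\beta$ and $\Lambda_x(e)$ are then homogeneous polynomials of degree $\beta$ on $\mathcal Q$. Pairs of such polynomials form a space of dimension at most $2d^\beta$. Carathéodory's theorem for cones gives a measure $\tilde\nu$ on at most $2d^\beta$ pairs that preserves both sums exactly. Thus (9) again holds.

Write $\|e\|_*=(\sum_x\tilde\nu(x)|e(x)|^\beta)^{1/\beta}$, which is a norm on $\mathcal Q$. In either case, (8) and (9) yield
$$\|\mathcal BQ-Q^*\|_*\le\chi\|Q-Q^*\|_*\qquad\text{for all }Q\in\mathcal Q.\tag{10}$$

**Step 3: Choosing the weights.** Let $y=\mathcal BQ_k-Q^*$ and $J(z)=\operatorname{sgn}(z)|z|^{\beta-1}$. Choose $e\in\mathcal Q$ to minimize the coercive, differentiable function
$$\sum_x\tilde\nu(x)\Big(\tfrac1\beta|e(x)|^\beta-J(y(x))\,e(x)\Big).$$
Stationarity gives
$$\sum_x\tilde\nu(x)\big(J(e(x))-J(y(x))\big)u(x)=0\qquad\text{for all }u\in\mathcal Q.\tag{11}$$
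Taking $u=e$ and applying Hölder's inequality gives $\|e\|_*\le\|y\|_*$. Now set
$$p_k(x)\propto\tilde\nu(x)\,\frac{J(e(x))-J(y(x))}{e(x)-y(x)},$$
where the ratio is taken to be $1$ if $e(x)=y(x)$. These weights are positive on the buffer because $J$ is strictly increasing. Equation (11) is the normal equation for $\Pi_{p_k}y=e$.

Since $Q^*\in\mathcal Q$, we obtain $Q_{k+1}-Q^*=e$. By (10), $\|Q_{k+1}-Q^*\|_*\le\chi\|Q_k-Q^*\|_*$. ∎

### C.2 Proof of Theorem 4.2

The upper bounds follow from Theorem 4.1, letting $\beta$ decrease to $\max\{2,q\}$ for the asymptotic statement. Also $N^*(d,A,\gamma)\ge d$, because a correctable buffer must be spanning.

Write $d_{H,\ell}$ for the dimension bound in (2). In the instance of Appendix A, the $A^H$ sets $W_m$ are disjoint, so a buffer with fewer than $A^H$ pairs misses one of them. Take all $H+1$ words equal to that $m$. By Lemma A.4, every initialization within $d_{H,\ell}^{-2}$ of $Q^m$ converges to $Q^m\ne Q^*$ under every re-weighting. Hence
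$$N^*(d,A,\gamma)\ge A^H\qquad\text{whenever }H\ge2,\ \ \gamma^H\le1/(2A),\ \ d_{H,\ell}\le d.\tag{12}$$

For fixed $A$ and $\gamma$, choose $\ell=\lceil\sqrt H\rceil+2$. Equation (2) gives
$$\log d_{H,\ell}=2H\log(1/\gamma)+O(\sqrt H\log H).$$
As $d\to\infty$, (12) therefore applies with $H=(1-o(1))\log d/(2\log(1/\gamma))$. This gives $N^*\ge d^{q/2-o(1)}$.

For the uniform statement, take $\ell=3$ and $H=\lfloor\log d/(100\log(1/\gamma))\rfloor$. Since $\gamma\ge1/2$, we have $\gamma^H\le2d^{-1/100}$ and, with absolute constants,
$$d_{H,3}=O\big(A^{14}H^{42}\gamma^{-14(H+1)}\big)=O\big(A^{14}(1-\gamma)^{-42}(\log d)^{42}d^{0.14}\big).$$
If $d\ge(A/(1-\gamma))^{C_0}$ with $C_0$ large enough, all three conditions in (12) hold. Then $H\ge\log d/(200\log(1/\gamma))$, and so $A^H\ge d^{q/200}$. ∎
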